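# The Maximum Box Problem on Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum box problem asks for a box that contains as many positive points as possible and no negative point. We ask how large the optimum $M$ is, and how hard it is to certify, when the labels carry no information. Let $m$ points be independent and uniform in $[0,1]^n$, let the fraction $p$ of positive points be bounded away from 0 and 1, and let $m/n\to\infty$. We locate $M$ at the root $k_*$ of an explicit equation, with an error that is $O(1+n^2/k_*)$ in probability. As $n\to\infty$, this is a vanishing number of points per attribute. For $n=o(\sqrt{\ln m})$ we find the limiting distribution of $M$. We also consider branch-and-bound methods that branch on the position of the box and use any of the three bounds proposed by Eckstein, Hammer, Liu, Nediak and Simeone. With high probability they need at least $p^{-(1-o(1))M}$ subproblems. On the logarithmic scale, this is the number of all homogeneous spanned boxes.

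## 1 Introduction

Given sets $X^+$ and $X^-$ of positive and negative points in $\mathbb R^n$, a *maximum box* is a product of intervals that avoids $X^-$ and contains the largest possible number of points of $X^+$. Eckstein, Hammer, Liu, Nediak and Simeone [7] introduced these boxes as patterns for the logical analysis of data. Their experiments led to two main conclusions: maximum boxes cover a remarkably large part of the data, and branch-and-bound finds them quickly.

Neither conclusion comes with a baseline. A box has $2n$ adjustable sides, so the best box covers many points even if the labels are meaningless. In this paper we determine both baselines, for $m$ points with independent continuous attributes and for every dimension $n=o(m)$. A significance test needs the first baseline to within its random fluctuations, so we aim at the lower-order terms and, in moderate dimension, at the exact distribution.

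For $n=1$ the maximum box is the longest run of positive labels, whose behavior is classical [8, 10]. In fixed dimension, related results are known for rectangles in a lattice with Bernoulli [4] or Gaussian [14] entries. For random points, the closest published work concerns empty boxes. Dumitrescu and Jiang [6] found the asymptotic expected number of maximal empty boxes in fixed dimension. In growing dimension, Hinrichs, Krieg, Kunsch and Rudolf [11] showed that the largest empty box has expected volume at least $c\max\{\ln m,n\}/m$. Litvak and Livshyts [13] proved the upper bound $C(\ln m+n\ln\ln(m/n))/m$, with high probability. These bounds hold up to constant factors and do not involve labels. Lower bounds for branch-and-bound trees of other integer programs are given and surveyed in [5].

Our main technical step is a second moment estimate that loses only a factor $e^{O(n^2/k)}$ among nearby boxes with $k$ points. Counting all homogeneous boxes would lose a factor exponential in $n$. We therefore count one representative for each cluster of nearly equal boxes, in the spirit of [1], and bound the number of ways in which two nearby representatives can exchange the negative points that support their sides.

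Section 2 states the results, and Section 3 collects some tools. Sections 4 and 5 give upper and lower bounds for Poisson data, and Section 6 deduces the size of the maximum box. Section 7 treats branch-and-bound. Finally, Section 8 discusses the consequences for data analysis.

## 2 Formal definitions and results

A box is *homogeneous* if it contains no negative point. It is *spanned* if it is the smallest box containing some nonempty subset of $X^+$. Let $M$ be the largest number of positive points in a homogeneous box.

**Noise model.** The sets $X^+$ and $X^-$ consist of $pm$ and $qm$ independent uniform points of $[0,1]^n$, where $q=1-p$.

Only the order of the points along each axis matters, so the model covers all independent continuous attributes. Throughout, $p$ stays in a fixed compact subinterval of $(0,1)$, and all limits are taken as $m/n\to\infty$. The dimension $n\ge1$ may be bounded or unbounded. The positive constants $c,C$ depend only on that subinterval and may change from line to line. We write *whp* for "with probability tending to 1". Put

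$$L=\ln(m/n),\qquad \Lambda=L+2n\ln L,$$

$$g_n(t)=\frac1{(n-1)!^2}\int_0^t e^y y^{n-1}(t-y)^{n-1}\,dy,\qquad W(k)=(qk)^{2n-1}p^k\,g_n\!\Big(\ln\frac mk\Big).$$

Let $k_*$ be the largest root of $W(k)=1$ in $(0,m)$. We shall see that $k_*\ln(1/p)\sim\Lambda$, and hence $n^2/k_*=O(n/\ln L)=o(n)$.

**Theorem 1.** *In the noise model, for every sequence $y\to\infty$, whp*

$$|M-k_*|\le C\,n^2/k_*+y .$$

*In particular, if $n/L\to\infty$, then whp*

$$M=\frac{2n}{\ln(1/p)}\Big(\ln L+\ln\ln L+1+\ln\frac{q}{\ln(1/p)}+o(1)\Big).\tag{1}$$

**Theorem 2.** *In the noise model, if $n=o(\sqrt{\ln m})$ and $k\sim\ln m/\ln(1/p)$ is an integer, then*

$$\mathbb P(M<k)=\exp\Big(-\,m\,p^k\,q^{2n-1}\,k^{2n-2}\,\frac{(\ln m)^{n-1}}{(n-1)!}\Big)+o(1).$$

For $n=1$ this is the familiar law $\exp(-mqp^k)$ of the longest run.

The last result concerns the three bounding functions of [7], which we recall in Section 7. The branching rule may be arbitrary, provided that it restricts only the position of the box. In the case of the linear programming bound, it may use any linear disjunctions in the variables describing that position.

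**Theorem 3.** *Fix $A\ge2$. In the noise model, whp the following hold.*

*(a) The number of homogeneous spanned boxes is $e^{(1+o(1))\Lambda}=p^{-(1+o(1))M}$.*

*(b) Every branch-and-bound tree of the above kind that proves $M\le nL^A$ has at least $e^{(1-o(1))\Lambda}$ leaves. In particular, this holds for every such tree that proves optimality.*

## 3 Preliminaries

### 3.1 A measure on boxes

Let $\nu$ be the measure on boxes $[\mathbf l,\mathbf u]$ with density $\prod_j(u_j-l_j)^{-2}$. It is invariant under affine changes of the individual coordinates. Write $B\vee B'$ for the smallest box containing $B$ and $B'$, and put

$$\rho(B,B')=\ln\frac{\operatorname{vol}(B\vee B')^2}{\operatorname{vol}B\,\operatorname{vol}B'} .$$

**Lemma 1.**

*(a) On the boxes contained in $[0,1]^n$, the quantity $t=-\ln\operatorname{vol}B$ has $\nu$-density $g_n$. The Laplace transform of $g_n$ is $z^{-n}(z-1)^{-n}$. If $\beta$ is the median of $2n-1$ independent uniform variables on $[0,1]$, then*

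$$g_n(t)=\frac{t^{2n-1}}{(2n-1)!}\,\mathbb E\,e^{t\beta}.\tag{2}$$

*(b) The logarithmic derivative $g_n'(t)/g_n(t)$ lies between $\frac{2n-1}t+\frac12$ and $\frac{2n-1}t+1$.*

*(c) For every box $B$ and every $r>0$,*

$$\nu\{B':\rho(B,B')\le r\}\le4^n\int_0^rg_n\le\frac{4^ne^rr^{2n}}{(2n)!}.$$

*(d) If $t\sim L$, then $\ln\big((2n-1)!\,g_n(t)\big)\sim\Lambda$.*

*(e) If $n^2=o(t)$, then $g_n(t)\sim e^tt^{n-1}/(n-1)!$.*

*Proof.* (a) For $n=1$ the density is $e^t-1$, whose transform is $1/(z(z-1))$. The general density is the $n$-fold convolution. This equals the convolution of $t^{n-1}/(n-1)!$ with $e^tt^{n-1}/(n-1)!$, which is $g_n$. The substitution $y=t\beta$ gives (2).

(b) Differentiate (2). The tilted mean of $\beta$ lies in $[\frac12,1]$.

(c) Since $\rho$ is additive over the coordinates, it suffices to bound its density by $4(e^r-1)$ when $n=1$ and $B=[0,1]$. Subintervals of $B$ contribute $e^r-1$, and intervals containing $B$ contribute $1-e^{-r}$. For $B'=[l,u]$ with $l>0$ and $u>1$, put $\alpha=\ln u$ and $\alpha'=\ln(u/(u-l))$. Then $\rho=\alpha+\alpha'$ and $d\nu=e^{\alpha'}d\alpha\,d\alpha'$, which contributes $e^r-1$. The remaining case is symmetric. The second inequality follows from (2).

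(d) For $0<\delta<1$ we have $\mathbb P(\beta\ge1-\delta)\ge\delta^n$, and so $e^{(1-\delta)t}\delta^n\le\mathbb Ee^{t\beta}\le e^t$. Take $\delta=1/\ln L$ in (2).

(e) Let $(D_1,\dots,D_n)$ be uniform on the standard simplex. The convolution formula gives

$$g_n(t)=\frac{e^tt^{n-1}}{(n-1)!}\,\mathbb E\prod_j(1-e^{-tD_j}).$$

Since $\mathbb Ee^{-tD_j}\le n/t$, the expectation lies in $[1-n^2/t,1]$. □

### 3.2 The function $W$

Call $k$ *admissible* if $\Lambda/2\le k\ln(1/p)\le2\Lambda$. We use the notation

$$T=\ln(m/k),\qquad\theta=n^2/\Lambda,\qquad\Delta=\theta+\sqrt\theta .$$

For admissible $k$ we have $n=o(k)$, $k=O(nL)$, $T\sim L$ and $n^2/k=\Theta(\theta)$. In particular $n\ln(k/n)=o(\Lambda)$. Parts (d) and (b) of Lemma 1 now give

$$\ln W(k)=(1+o(1))\Lambda-k\ln(1/p),\qquad (\ln W)'(k)=-\ln(1/p)+o(1).\tag{3}$$

Beyond the admissible range, $(\ln W)'(k)\le-\ln(1/p)+2n/k<0$. Hence $k_*\ln(1/p)\sim\Lambda$.

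### 3.3 Poisson data and two standard facts

In the *Poisson model*, $X^+$ and $X^-$ are independent Poisson processes on $[0,1]^n$ with intensities $pm$ and $qm$. We write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and $G_j$ denotes a gamma variable with shape $j$ and scale 1.

The two models can be coupled. Let $\delta=e^{-L/4}$. Except with probability $2\exp(-cne^{L/2})$, each class of the noise model contains a Poisson process with $1-\delta$ times its intensity, and it is contained in one with $1+\delta$ times its intensity. The quantity $M$ increases with $X^+$ and decreases with $X^-$. Changing the intensities by factors $1\pm\delta$ changes $\ln W(k)$ by $O(\delta k)=o(\theta)$ for admissible $k$, because $\theta\ge cn/L$. We call this comparison the *sandwich*.

**Lemma 2.** *In either model, whp every box of volume $v\ge CnL/m$ in $[0,1]^n$ contains at least $cmv$ points of each class.*

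*Proof.* Condition on the size $N$ of a class, which whp lies in $[cm,2m]$. Boxes have VC dimension $2n$, so they cut out at most $S=(eN/n)^{2n}$ subsets from $2N$ points. The relative deviation inequality [2] states that the probability that some box has empirical measure less than $v-\varepsilon\sqrt v$, where $v$ is its volume, is at most $4Se^{-N\varepsilon^2/4}$. Take $\varepsilon^2=16nL/N$. □

The second fact is a way of removing negative points, used in [11, Lemma 2.7]. Given $h$ independent uniform points in $[0,1]^d$, move the facet nearest to each point inward until it reaches that point. The resulting open box contains none of the points. The distance from a uniform point to the boundary has mean $1/(2d+2)$. Hence

$$\text{the expected volume removed is at most } h/(2d+2).\tag{4}$$

## 4 An upper bound

Sections 4 and 5 use the Poisson model, and $k$ is an admissible integer. For a box $B$ we write $\lambda=m\operatorname{vol}B$.

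A *maximal empty box* is an open box in $[0,1]^n$ that is maximal under inclusion among those with no negative point. Each of its facets either lies in the boundary of the cube or is *blocked*, meaning that its relative interior contains a negative point. Let $N$ be the number of maximal empty boxes that have volume at most $e^{-L/2}$ and contain at least $k$ positive points. By Lemma 2, whp the events $M\ge k$ and $N>0$ coincide.

**Proposition 1.** $\mathbb EN\le e^{C\Delta}W(k)$.

*Proof.* We apply the multivariate Mecke formula [12] to the blocking points. A blocked facet perpendicular to an edge of length $\ell$ contributes the factor $q\lambda/\ell$ times Lebesgue measure for its position. In terms of $t_j=-\ln\ell$, axis $j$ therefore contributes

- $(q\lambda)^2(e^{t_j}-1)\,dt_j$ if both of its facets are blocked;
- $q\lambda\,dt_j$ for each of the two ways of blocking one facet;
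- a unit mass at $t_j=0$ if neither is blocked.

Apart from the powers of $q\lambda$, the Laplace transforms are $1/(z(z-1))$, $1/z$ and $1$. Thus, for a given set of $i$ unblocked facets, the density of $t=\sum t_j>0$ is $(q\lambda)^{2n-i}$ times the result of applying $i$ operators to $g_n$, each equal to $d/dt$ or $d/dt-1$. By (2), this result is at most $(1+2n/t)^ig_n(t)$. Sum over the sets of unblocked facets, and put $a=1+4n/L\le2n$. Since $e^{-q\lambda}\pi_j(p\lambda)=p^j\pi_j(\lambda)$, we get

$$\mathbb EN\le\sum_{j\ge k}p^j\int_{t\ge L/2}(q\lambda+a)^{2n}\pi_j(\lambda)\,g_n(t)\,dt,\qquad\lambda=me^{-t}.$$

Here $(q\lambda+a)^{2n}\le e^{C\theta}(qk)^{2n}\max\{1,\lambda/k\}^{2n}$. By Lemma 1(b), $g_n(t)\le g_n(T)\max\{1,k/\lambda\}^{2n}$. Also, $j\pi_j(\lambda)/\lambda$ is the density of $G_j$. Consequently

$$\mathbb EN\le e^{C\theta}(qk)^{2n}g_n(T)\sum_{j\ge k}\frac{p^j}j\Big(\frac jk\Big)^{2n}\,\mathbb Ee^{2n|Y_j|},\qquad Y_j=\ln\frac{G_j}j.$$

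We have $\mathbb EY_j^2=O(1/j)$ and

$$\mathbb Ee^{\pm4nY_j}=\frac{\Gamma(j\pm4n)}{\Gamma(j)\,j^{\pm4n}}\le e^{C\theta}.$$

The inequality $e^x\le1+xe^x$ and the Cauchy–Schwarz inequality then give $\mathbb Ee^{2n|Y_j|}\le1+C\sqrt\theta\,e^{C\theta}\le e^{C\Delta}$. Finally,

$$\sum_{j\ge k}\frac{p^j}j\Big(\frac jk\Big)^{2n}\le\frac{p^k}{k\,(1-pe^{2n/k})}\le e^{C\theta}\frac{p^k}{qk}.\qquad\square$$

## 5 A lower bound

Let $N^\circ$ be the number of maximal empty boxes that have all $2n$ facets blocked, have volume at most $2k/m$, and contain at least $k$ positive points. Clearly $N^\circ\le N$.

**Proposition 2.** *There is a constant $c_0>0$ such that $\mathbb EN^\circ\ge e^{-C\Delta}W(k)$ and*

$$\mathbb P(N^\circ>0)\ge\Big(\exp\big(ne^{-c_0L}\big)+o(1)+\frac{e^{C\Delta}}{W(k)}\Big)^{-1}.$$

The proof occupies the rest of this section.

### 5.1 Framed boxes

Put $\eta=n/k^2$. The *core* of a box $B$ is obtained by removing the fraction $\eta$ from both ends of every edge. For each facet $s$, the *slab* $S_s$ is the prism between that facet and the corresponding facet of the core, with the latter as its base. The $2n$ slabs are disjoint, and each has volume $\eta(1-2\eta)^{n-1}\operatorname{vol}B$.

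Let $E_j(B)$ be the event that the core contains exactly $j$ positive points, each slab contains exactly one negative point, and $B$ contains no other negative point. We call $B$ *framed*, and write $E(B)$ for this event, if $E_j(B)$ holds for some $j\in[k,k+\sqrt k]$. Let $\mathcal B$ consist of the boxes in $[0,1]^n$ with $k/2\le\lambda\le2k$, and put

$$Z=\nu\{B\in\mathcal B:B\text{ is framed}\}.$$

Since $kn\eta=O(\theta)$, for these $B$ and $j$ we have

$$\mathbb P(E_j(B))=e^{O(\theta)}(q\lambda\eta)^{2n}p^j\pi_j(\lambda).\tag{5}$$

Integrating, and using Lemma 1(a) and (b), we obtain

$$\mathbb EZ\ge e^{-C\theta}(qk\eta)^{2n}g_n(T)\sum_{j=k}^{k+\lfloor\sqrt k\rfloor}\frac{p^j}j\,\mathbb E\Big[e^{-4n|\ln(G_j/k)|};\ \tfrac k2\le G_j\le2k\Big].$$

The restriction on $G_j$ fails with probability $O(1/k)$, and $\mathbb E|\ln(G_j/k)|=O(k^{-1/2})$. Jensen's inequality therefore gives

$$\mathbb EZ\ge e^{-C\Delta}\eta^{2n}W(k).\tag{6}$$

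Call two framed boxes *twins* if their corresponding slabs contain the same negative points. Fix these $2n$ points, and let $d$ be the distance along axis $j$ between the two that belong to this axis. The $j$th edge of any box that they frame has length at least $d$, and each of its ends is confined to an interval of length $\eta d/(1-2\eta)$. Hence

$$\text{every class of twins has $\nu$-measure at most }\big(\eta/(1-2\eta)\big)^{2n}\le e^{C\theta}\eta^{2n}.\tag{7}$$

The open box whose facets pass through the $2n$ points is counted by $N^\circ$, and it determines the class. So $Z\le e^{C\theta}\eta^{2n}N^\circ$, and (6) proves the first assertion of Proposition 2.

For the second assertion we estimate

$$\mathbb EZ^2=\iint_{\mathcal B\times\mathcal B}\mathbb P(E(B)\cap E(B'))\,d\nu\,d\nu .$$

We classify pairs by their overlap $\varphi=m\operatorname{vol}(B\cap B')/(2k)$. Intersecting intervals satisfy $|I\vee I'|\,|I\cap I'|\le|I|\,|I'|$, and therefore

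$$\rho(B,B')\le2\ln(1/\varphi).\tag{8}$$

### 5.2 Distant pairs

**Lemma 3.** *For $B,B'\in\mathcal B$,*

$$\mathbb P(E(B)\cap E(B'))\le\exp(Ck^3\varphi/n^2)\,\mathbb P(E(B))\,\mathbb P(E(B')).$$

*Proof.* It suffices to treat $E_j(B)$ and $E_{j'}(B')$. Regard the data as one Poisson process on $[0,1]^n\times\{+,-\}$, with intensity measure $\mu$. Each event prescribes the numbers of points in certain disjoint regions. Let $\mathcal R$ and $\mathcal R'$ be the unions of these regions, and put $w=\mu(\mathcal R\cap\mathcal R')\le2k\varphi$. In every region the prescribed number is at most $R$ times its mean, where $1\le R=O(k/n)$.

For integers $0\le i\le h$ and reals $0\le x\le u$ we have

$$\pi_{h-i}(u-x)\le\pi_h(u)\,e^x(h/u)^i.$$

So, given the process in $\mathcal R$, the probability of $E_{j'}(B')$ is at most $e^wR^{\xi}\,\mathbb P(E_{j'}(B'))$, where $\xi$ counts the points in $\mathcal R\cap\mathcal R'$. Given $E_j(B)$, the points in $\mathcal R$ are independent and uniform in their regions. Then $\xi$ is a sum of independent indicators with total mean at most $Rw$, and $\mathbb ER^\xi\le e^{(R-1)Rw}$. The total factor is at most $e^{R^2w}$. □

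Let $c_1\le1/4$ be a small constant, to be chosen below.

*Pairs with $\varphi\le e^{-c_1T}$.* Since $k=O(nL)$, the exponent in Lemma 3 is at most $ne^{-c_0L}$ for a constant $c_0>0$. These pairs contribute at most $\exp(ne^{-c_0L})(\mathbb EZ)^2$.

*Pairs with $e^{-c_1T}<\varphi\le(n/k)^3$.* The exponent in Lemma 3 is $O(n)$. By (5) and (6), every $B'\in\mathcal B$ satisfies

$$\mathbb P(E(B'))\le e^{O(n)}k\,\mathbb EZ/g_n(T).$$

By (8) and Lemma 1(c) and (b), for fixed $B$ the relevant boxes $B'$ have measure at most

$$4^nT\,g_n(2c_1T)\le4^nT(2c_1)^ne^{-T/4}g_n(T).$$

The contribution is thus at most $(C_1c_1)^nkTe^{-T/4}(\mathbb EZ)^2$, where $C_1$ does not depend on $c_1$. Choose $c_1\le1/(2C_1)$. As $k=O(nL)$, the contribution is $o((\mathbb EZ)^2)$.

Call $B$ and $B'$ *close* if both $B\setminus B'$ and $B'\setminus B$ have volume at most $k/(200m)$.

*Pairs with $\varphi>(n/k)^3$ that are not close.* At the cost of a factor 2, assume $\operatorname{vol}B'\ge\operatorname{vol}B$. The number of negative points in $B'\setminus B$ is independent of $E(B)$, and its mean exceeds $qk/200$. The event $E(B')$ requires this number to be at most $2n=o(k)$. Hence $\mathbb P(E(B')\mid E(B))\le e^{-ck}$. By (8) and Lemma 1(c), with $r=6\ln(k/n)$, the relevant boxes $B'$ have measure at most

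$$4^ne^rr^{2n}/(2n)!\le\eta^{2n}e^{O(n\ln(k/n))}=\eta^{2n}e^{o(k)}.$$

These pairs contribute at most $e^{-ck}\eta^{2n}\mathbb EZ$, with a smaller $c$.

### 5.3 Close pairs

By (7), twins contribute at most $e^{C\theta}\eta^{2n}\mathbb EZ$. The other close pairs are handled by the following lemma.

**Lemma 4.** *Fix $B\in\mathcal B$. Integrating over the boxes $B'\in\mathcal B$ that are close to $B$ and have $\operatorname{vol}B'\ge\operatorname{vol}B$, we have*

$$\int\mathbb P\big(B'\text{ is framed and is not a twin of }B\mid E(B)\big)\,d\nu(B')\le(e^{C\theta}-1)\,\eta^{2n}.$$

*Proof.* Rescale $B$ to the unit cube. The negative points then have intensity $q\lambda\in[qk/2,2k]$, and both $B\setminus B'$ and $B'\setminus B$ have volume at most $1/100$.

Let $x_s$ be the signed outward displacement of facet $s$ from $B$ to $B'$, and put $\|x\|=\sum_s|x_s|$. Since $\operatorname{vol}(B\cap B')\ge0.99$, the symmetric difference contains disjoint prisms of volume at least $0.99|x_s|$, one for each facet. It follows that

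$$\|x\|\le1/10,\qquad\operatorname{vol}(B'\setminus B)\ge\|x\|/4,\qquad d\nu\le2\,dx.$$

Given $E(B)$, the negative points of $B$ are independent points $\mathbf y_s$, uniform in the slabs $S_s$. We ignore the condition on the positive points of $B'$. If $B'$ is framed, then the negative point in its slab $S'_s$ is of one of three kinds. It is *kept* if it is $\mathbf y_s$, *borrowed* if it is $\mathbf y_r$ with $r\ne s$, and *new* if it lies outside $B$. For a given set of facets with new points, the process outside $B$ behaves as required with probability

$$e^{-q\lambda\operatorname{vol}(B'\setminus B)}\prod_{s\text{ new}}q\lambda\operatorname{vol}(S'_s\setminus B).$$

The exponential is at most $e^{-2b\|x\|}$, where $b=qk/16$.

With $f(u)=\max\{0,1-|u|/\eta\}$, we have four estimates:

1. $\mathbb P(\mathbf y_r\in S'_s)\le2\eta$ for $r\ne s$.
2. $\mathbb P(\mathbf y_s\in S'_s)\le f(x_s)+\|x\|\,\mathbf 1\{|x_s|\le2\eta\}$.
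3. $q\lambda\operatorname{vol}(S'_s\setminus B)\le4k\eta$.
4. $q\lambda\operatorname{vol}(S'_s\setminus B)\,\mathbb P(\mathbf y_s\notin B')\le8k\eta\|x\|$.

The first two hold because $S'_s$ has thickness at most $\eta(1+\|x\|)$. In the first, the event is impossible if $r$ is opposite to $s$; otherwise the relevant coordinate of $\mathbf y_r$ is uniform on $[\eta,1-\eta]$. The third follows from $\operatorname{vol}S'_s\le2\eta$.

For the fourth, suppose first that $x_s\le0$. Then $S'_s$ can leave $B$ only along the other axes, so $\operatorname{vol}(S'_s\setminus B)\le2\eta\|x\|$. If $x_s>0$, then $\mathbf y_s$ can lie outside $B'$ only along the other axes. This has probability at most $2\|x\|$, and we apply the third estimate.

Let $J$ be the set of facets that borrow, and let the injection $\sigma$ assign to each its lender. A facet in $\sigma(J)\setminus J$ must have a new point. Call a facet *ordinary* if it is not in $J\cup\sigma(J)$. An ordinary facet $s$ either keeps its point, or has a new point and satisfies $\mathbf y_s\notin B'$. Each $\mathbf y_r$ occurs in at most one of these conditions, so their probabilities multiply. The case in which all points are kept is excluded. Put

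$$h(u)=\mathbf 1\{|u|\le2\eta\}+8k\eta,\qquad F_s=f(x_s)+\|x\|\,h(x_s).$$

The probability in the lemma is then at most

$$e^{-2b\|x\|}\Big[\prod_sF_s-\prod_sf(x_s)+\sum_{J\ne\emptyset,\ \sigma}(2\eta)^{|J|}(4k\eta)^{|\sigma(J)\setminus J|}\prod_{s\text{ ordinary}}F_s\Big].$$

The bracket is a polynomial in $\|x\|$ of degree at most $2n$ with nonnegative coefficients. We may therefore replace $\|x\|$ in it by $2n/b$, at the cost of a factor $\max\{1,b\|x\|/2n\}^{2n}\le e^{b\|x\|}$.

The remaining weight $\prod_se^{-b|x_s|}$ factorizes, and we integrate each $x_s$ over $\mathbb R$. An ordinary facet contributes at most $\eta$ from $f$, and at most $C\eta n/k$ from $h$. A facet in $J$ contributes at most $C\eta/k$. A facet in $\sigma(J)\setminus J$ contributes at most $C\eta$. There are at most $(4n^2)^i/i!$ pairs $(J,\sigma)$ with $|J|=i$. The integral is thus at most

$$2\eta^{2n}\Big[(1+Cn/k)^{2n}\sum_{i\ge0}\frac{(Cn^2/k)^i}{i!}-1\Big]\le(e^{C\theta}-1)\eta^{2n}.\qquad\square$$

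By symmetry, the close pairs that are not twins contribute at most $2(e^{C\theta}-1)\eta^{2n}\mathbb EZ$. Adding all the contributions gives

$$\mathbb EZ^2\le\big(\exp(ne^{-c_0L})+o(1)\big)(\mathbb EZ)^2+e^{C\Delta}\eta^{2n}\,\mathbb EZ .$$

Now $\mathbb P(N^\circ>0)\ge\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, and (6) completes the proof of Proposition 2. □

## 6 The size of the maximum box

### 6.1 Proof of Theorem 1

We may assume that $y=o(\Lambda)$. Note that $\Delta\le2\theta+1$. By (3), for a sufficiently large constant $C'$, the value $k=\lceil k_*+C'\theta+y/2\rceil$ makes $e^{C\Delta}W(k)$ tend to 0. Proposition 1 and the sandwich show that whp $M<k$.

If $n\le e^{c_0L/2}$, the lower bound follows in the same way from Proposition 2, with $k=\lfloor k_*-C'\theta-y/2\rfloor$.

Suppose now that $n>e^{c_0L/2}$. Then $\theta=\Theta(n/\ln L)$ and $L=o(\theta)$. Proposition 2 gives only a small probability here. We amplify it by concentration, as Frieze [9] did for independent sets in random graphs.

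Set aside $n_1=\lceil n/\ln^2L\rceil$ coordinates and work in the other $n-n_1$. By (2), this lowers $\ln W(k)$ by at most $O(n_1\ln L+L)=O(\theta)$. Let $k=\lfloor k_*-C'\theta\rfloor$, with $C'$ large enough that $W(k)\ge e^{C\Delta}$ still holds in the smaller dimension. In the noise model, define

$$F=\min_B\Big(|B\cap X^-|+\max\{0,k-|B\cap X^+|\}\Big),$$

where $B$ ranges over the $(n-n_1)$-dimensional boxes of volume at most $3k/m$. Put $\gamma=ne^{-c_0L/2}>1$. Proposition 2 and the sandwich give $\mathbb P(F=0)\ge e^{-3\gamma}$.

We use the following inequality [3, Corollary 3]. Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after the $i$th variable is resampled. If

$$\sum_i\mathbb E\big[(F^{(i)}-F)_+^2\mid\text{the original variables}\big]\le v$$

almost surely, then $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/4v}$ for $t>0$.

Fix a minimizing box, and mark $k$ of its positive points, or all of them if there are fewer. Resampling one point increases $F$ by at most 1. It can do so only if that point is marked, or if it is negative and lands in the box. So we may take $v=4k$. Setting $t=\mathbb EF$ gives

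$$\mathbb EF\le\sqrt{48k\gamma}\le Cn\sqrt L\,e^{-c_0L/4}.$$

The minimizing box has at least $k-F$ marked points and at most $F$ negative points. Their remaining $n_1$ coordinates are still independent and uniform. Use these coordinates to remove the negative points, as in (4). The expected number of marked points lost is at most $k\,\mathbb EF/n_1$. Hence

$$\mathbb E(k-M)_+\le(1+k/n_1)\,\mathbb EF=O(\ln^3L)\,\mathbb EF=o(\theta),$$

and whp $M\ge k-\theta$. This proves the first assertion.

Finally, let $n/L\to\infty$. By (2) and Stirling's formula, the equation $W(k_*)=1$ becomes

$$k_*\ln(1/p)=2n\ln\frac{eqk_*T}{2n}+o(n).$$

Substituting $T\sim L$ and $k_*/(2n)\sim\ln L/\ln(1/p)$ gives (1). □

### 6.2 Proof of Theorem 2

Here $\Lambda\sim L\sim\ln m$, $\Delta\to0$ and $ne^{-c_0L}\to0$. By Lemma 1(e),

$$W(k)\sim m\,p^kq^{2n-1}k^{2n-2}\frac{(\ln m)^{n-1}}{(n-1)!}.$$

By the sandwich, we may work in the Poisson model. Passing to a subsequence, assume that $W(k)\to w\in[0,\infty]$. The cases $w=0$ and $w=\infty$ follow from Propositions 1 and 2, so let $0<w<\infty$.

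Fix an integer $K>w$, and cut the cube into $K$ equal parts along the first axis. After rescaling, the parts are independent Poisson instances with parameter $m/K$. By Lemma 1(e), their values of $W(k)$ tend to $w/K$.

Let $N_i^\circ$ be the variable $N^\circ$ of the $i$th part. A box with all facets blocked is also maximal in the whole cube, so $\sum_iN_i^\circ\le N$. The two propositions give

$$\mathbb EN\le w+o(1),\qquad\mathbb EN_i^\circ\ge w/K-o(1).$$

Hence whp $N=\sum_iN_i^\circ$, and $\mathbb EN_i^\circ\to w/K$. Together with Proposition 2, this shows that

$$\frac{w/K}{1+w/K}-o(1)\le\mathbb P(N_i^\circ>0)\le\frac wK+o(1).$$

By independence,

$$(1-w/K)^K-o(1)\le\mathbb P(M<k)\le(1+w/K)^{-K}+o(1).$$

Letting $K\to\infty$ gives $\mathbb P(M<k)\to e^{-w}$. □

## 7 Branch-and-bound on noise

### 7.1 The three bounding functions

A subproblem in [7] restricts $\mathbf l$ and $\mathbf u$ to intervals. All the boxes that it covers lie in one *outer box*. The leaves of a tree together cover all homogeneous spanned boxes. The bounding functions (12), (13) and (14) of [7] are as follows.

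The *counting bound* is the number of positive points in the outer box, minus 1 if that box is not homogeneous.

The *strong branching bound* agrees with it on homogeneous outer boxes. Otherwise, for a negative point $\mathbf a$ of the outer box, consider the largest number of positive points of that box lying in one of the half-spaces $x_j<a_j$ or $x_j>a_j$. The bound is the minimum of this number over $\mathbf a$.

The *linear programming bound* relaxes an integer program. Its *position variables* indicate the values of each $l_j$ and $u_j$, and linear constraints on them express homogeneity. The objective is the sum of variables $z_{\mathbf a}$, one for each positive point $\mathbf a$. For every $j$, the variable $z_{\mathbf a}$ is at most the total weight placed on values $l_j\le a_j$, and at most the total weight placed on values $u_j\ge a_j$.

**Proposition 3.** *Suppose that no two points share a coordinate. If a leaf has bound at most $U$, where $U\ge1$, and covers the homogeneous spanned boxes $H$ and $H'$, then $H\vee H'$ contains at most $2U$ positive points.*

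*Proof.* The outer box contains $H\vee H'$, which settles the counting bound. For the strong branching bound, one of the half-spaces $x_1<a_1$ and $x_1>a_1$ contains at least half of the positive points of the outer box. For the linear program, average the position variables of $H$ and $H'$. The average satisfies all linear constraints on these variables, including those added by branching. It permits $z_{\mathbf a}=1/2$ for every positive point $\mathbf a\in H\vee H'$. □

The implementation in [7] sharpens the strong branching bound by ignoring infeasible children. Expanding each leaf once more reduces this variant to the counting bound. The number of leaves grows by a factor of at most $2n=e^{o(\Lambda)}$, so Theorem 3 applies to this variant too.

### 7.2 Many separated boxes

We prove Theorem 3(b). By the coupling of Section 3.3, we may assume that $X^+$ contains a Poisson process of intensity $pm/2$, and that $X^-$ is contained in an independent one of intensity $2qm$. A box that is homogeneous and spanned for these processes is homogeneous and spanned for the data.

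Consider a cell, that is, a box of volume $n/(4m)$. By (4), with probability at least $1/2$ we can remove its negative points while keeping half of its volume. With probability at least $c$, the remaining box contains $j\ge\max\{2,pn/32\}$ positive points. The logarithm of the ratio between its volume and the volume that they span has mean

$$n\Big(\frac1j+\frac1{j-1}\Big)\le C.$$

So, with probability at least $c$, the cell contains a homogeneous spanned box of volume at least $cn/m$.

Let $\mathcal C$ consist of the boxes in $[0,1]^n$ with volume between $nL/m$ and $enL/m$. Each of them contains at least $L$ disjoint cells, and disjoint cells are independent. Hence each $B\in\mathcal C$ contains, with probability $1-o(1)$, a homogeneous spanned box $H(B)$ with

$$\operatorname{vol}H(B)\ge(c/L)\operatorname{vol}B .$$

Put $r=(2A+3)\ln L$. Independently of the data, choose a maximal family $\mathcal F\subset\mathcal C$ whose distinct members satisfy $\rho(B,B')>r$. By maximality and Lemma 1,

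$$|\mathcal F|\ge\frac{(2n)!\,g_n(L-\ln L-1)}{4^ne^rr^{2n}}=e^{(1-o(1))\Lambda}.$$

By Markov's inequality, whp $H(B)$ exists for at least half of the members of $\mathcal F$.

Suppose that a leaf with bound at most $nL^A$ covers both $H=H(B)$ and $H'=H(B')$. Proposition 3 and Lemma 2 give $\operatorname{vol}(H\vee H')\le CnL^A/m$. For intervals $J\subset I$ and $J'\subset I'$,

$$|I\vee I'|\le|J\vee J'|+(|I|-|J|)+(|I'|-|J'|)\le|J\vee J'|\,\frac{|I|}{|J|}\,\frac{|I'|}{|J'|}.$$

Therefore $\operatorname{vol}(B\vee B')\le CnL^{A+2}/m$, and $\rho(B,B')\le(2A+2)\ln L+O(1)<r$. This forces $B=B'$. The tree thus has at least $|\mathcal F|/2$ leaves.

By Theorem 1, whp $M+1\le nL^2$, so the bound applies to every proof of optimality. □

### 7.3 The number of feasible boxes

We prove Theorem 3(a). The boxes $H(B)$ are distinct by the same argument, which gives the lower bound.

For the upper bound, put $K=\lceil2k_*\rceil$. Whp $M\le K$. Every homogeneous spanned box can then be enlarged to a box containing exactly $K$ data points, and it is spanned by at most $2n$ of these points. A set of $K$ points has at most $(eK/2n)^{2n}=e^{o(\Lambda)}$ subsets of size at most $2n$. So it suffices to count the $K$-point sets that boxes cut out from the data.

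Their expected number is $\binom mK\mathbb E(1-V)^{m-K}$, where $V$ is the volume of the smallest box containing $K$ uniform points. Put $z=1+2n/L$ and $u=K-z$. The edge lengths of that box are independent, with density $K(K-1)x^{K-2}(1-x)$. Hence

$$\mathbb EV^{-u}=\Big(\frac{K(K-1)}{z(z-1)}\Big)^n\le\Big(\frac{KL}{2n}\Big)^{2n}.$$

Moreover,

$$(1-V)^{m-K}\le e^{-(m-K)V}\le\Big(\frac{u}{e(m-K)V}\Big)^u .$$

Using $\binom mK\le(em/K)^K$, we find that the expected number is at most

$$\Big(\frac{em}K\Big)^ze^{O(K^2/m)}\Big(\frac{KL}{2n}\Big)^{2n}\le\exp\big(L+2n\ln L+O(n\ln(K/n))\big)=e^{(1+o(1))\Lambda}.$$

Markov's inequality completes the count, and $M\ln(1/p)\sim\Lambda$ whp by Theorem 1. □

## 8 An application to data analysis

The *domain* of a maximum box is the fraction $M/(pm)$ of the positive points that it covers. Three conclusions can be drawn for independent continuous attributes.

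(i) When $n=o(\sqrt{\ln m})$, Theorem 2 gives asymptotic critical values for testing whether a maximum box could have arisen by chance. For larger $n=o(m)$, Theorem 1 gives the critical value to within $o(n)$ points. It also shows that once $n$ is much larger than $L$, the box covers about $2\ln L/\ln(1/p)$ points per attribute by chance alone.

(ii) Passing from the full data to a five-fold training set leaves $\Lambda$ asymptotically unchanged. On noise, it therefore multiplies the domain by $5/4+o(1)$. The increases reported in [7] are all smaller than this.

(iii) On noise, no choice of branching points, coordinate order or queue discipline saves more than a factor $e^{o(\Lambda)}$ over the number of homogeneous spanned boxes. The same is true of the linear programming bound, whose use within the branching procedure was left for future research in [7]. Theorem 3 does not cover cutting planes or branching on the variables $z_{\mathbf a}$.

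All these statements are asymptotic. Several data sets in [7] have discrete attributes, and real attributes are usually dependent, so the theorems do not give significance levels for those particular experiments.
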